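# Multivariate frequency polygon with data-dependent convex cells

Claude

*Autonomous unpublished manuscript*

**Abstract**
On a regular grid, the frequency polygon estimates a density on $\mathbb R^d$ with an integrated squared error of order $n^{-4/(d+4)}$. We ask how far this rate can be improved by choosing the cells from the data, while keeping the ordinary histogram heights. The observations are independent, or form a finite mixture driven by a mixing random field. The error is measured on a cube near which the component densities are positive and $C^3$. If the Hessian of the density is definite somewhere in the cube, then neither product grids with data-dependent edges nor nonrandom convex cells improve the rate, and no convex cells beat $n^{-4/d}$. For every $d\ge2$ we construct data-dependent convex cells, all with accurate heights, that gain a power of $n$. Above an absolute dimension $d_0$, which we do not compute, they attain $n^{-4/d+\varepsilon}$ for any $\varepsilon>0$, so that the exponent is optimal. The proof shows that repeated ham sandwich cuts of a random sample produce cells of small mean diameter.

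**Keywords** Convex partition · Density estimation · Frequency polygons · Ham sandwich theorem · Lower bounds · Random field

## 1 Introduction

This paper asks how much the multivariate frequency polygon can gain from a free choice of its cells. The polygon interpolates the heights of a histogram between the centres of the cells. On a regular grid of width $b$, its squared bias is of order $b^4$ and its variance is of order $1/(nb^d)$. Balancing the two gives the rate $n^{-4/(d+4)}$. See Terrell (1983), Scott (1985) and Hjort (1986) for independent observations, and Carbon et al. (1997) for processes. Carbon and Duchesne (2024) obtain this rate for the *linear blend frequency polygon* (LBFP) of a mixing random field.

The variance term looks unavoidable, since a cell holding $M$ observations normally has a relative error of order $M^{-1/2}$. We show that the trade-off cannot be escaped when $d=1$, but can be when $d\ge2$. A hyperplane can halve both the observations in a cell and the mass that a pilot estimate gives to the cell. The two halves then inherit the relative error of their parent, and no new noise appears. The difficulty is that the data dictate the direction of the hyperplane, so the cells might become thin without becoming short. Our main work is to prove that a random sample prevents this.

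Data-dependent partitions go back at least to Gessaman (1970). Lugosi and Nobel (1996) study their consistency, and Simensen et al. (2025) give a recent selection method. Adapting the cell widths to the density improves the constant in the rate (Scott 2015). Faster rates can be obtained from binned data by leaving the class of polygons (Minnotte 1998). Elongated convex cells improve piecewise constant approximation (Davydov 2012), but Theorem 1(ii) shows that no such nonrandom choice helps the polygon. We know of no earlier result in which the choice of cells lowers the order of the variance.

Convex partitions that divide two measures equally are known to exist (Bespamyatnikh et al. 2000; Carlsson et al. 2010; Soberón 2012), but these results do not bound the diameters. Optimal matchings and fair allocations control distances, without providing convex cells that contain their own points (Ajtai et al. 1984; Chatterjee et al. 2010). We borrow from Payne and Weinberger (1960) and Lovász and Simonovits (1993) the idea of bisecting until all directions but one are thin. The control of the last direction is new here.

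We observe a strictly stationary field $\{X_{\mathbf i}:\mathbf i\in\mathbb Z^N\}$, with values in $\mathbb R^d$ and marginal density $f$, on a rectangular region of $n$ sites. Limits are taken as $n\to\infty$. We do not treat all mixing fields. Our class contains independent samples and the model simulated by Carbon and Duchesne (2024).

Section 2 states the assumptions and the main results, and Section 3 gives two applications. Section 4 contains the lemmas and Section 5 the proofs of the theorems.

Boxes and cubes have sides parallel to the axes unless we say otherwise. The volume of a set $A$ is $|A|$, and $\nu(A)$ is the number of observations in it. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 2 Assumptions and main results

Fix a closed cube $D$. A *partition* $\Pi$ is a finite family of disjoint bounded convex sets of positive volume, called cells, that cover $D$. The *centre* $z_P$ of a cell $P$ is its centroid. Put

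$$h_P=\frac{\nu(P)}{n|P|},\qquad f_P=\frac1{|P|}\int_Pf .$$

A *mesh* is a subdivision of the convex hull of the centres into simplices and boxes, called *elements*, whose vertex set is the set of centres. The hull must contain $D$. The mesh is *Delaunay* if each element is inscribed in a sphere with no centre in its interior.

The frequency polygon $\hat f$ takes the value $h_P$ at $z_P$. It is affine on each simplex and is the linear (multilinear) blend on each box. Let

$$\mathrm{ISE}=\int_D(\hat f-f)^2 .$$

A *product grid* is a partition obtained from arbitrary subdivisions of the $d$ axes. The boxes spanned by its adjacent centres form a Delaunay mesh, and the resulting polygon is the LBFP.

**Assumption 1** There is a stationary field $\{Y_{\mathbf i}\}$ with finitely many values, each of positive probability, such that given this field the $X_{\mathbf i}$ are independent with densities $g_{Y_{\mathbf i}}$. The strong mixing coefficient between $Y_{\mathbf i}$ and $Y_{\mathbf j}$ is $O(\|\mathbf i-\mathbf j\|^{-\rho})$ for some $\rho>N$.

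**Assumption 2** Each $g_y$ is positive and $C^3$ on a neighbourhood of $D$.

**Assumption 3** The Hessian of $f$ is positive or negative definite at some interior point of $D$.

We begin with the lower bounds. In all of them the partition may depend on $f$.

**Theorem 1** *Let $d\ge1$ and suppose that Assumptions 1–3 hold.*

*(i) If the infimum is taken over the LBFPs of all product grids, then*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \Pr\big\{\inf \mathrm{ISE}\le\eta\, n^{-4/(d+4)}\big\}=0 .$$

*(ii) For large $n$, every nonrandom partition and mesh satisfy $E(\mathrm{ISE})\ge c\,n^{-4/(d+4)}$.*

*(iii) For every sample, partition and mesh, $\mathrm{ISE}\ge c\,n^{-4/d}$.*

When $d=1$ every partition is a product grid, so the rate $n^{-4/5}$ is final.

In the upper bounds we require more than a small ISE. Every height must be accurate, and the cells must be small. Define

$$L(\Pi)=\mathrm{ISE}+\max_{P\in\Pi}(h_P-f_P)^2+\sum_{P\in\Pi}|P|\operatorname{diam}(P)^4,$$

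where the polygon is built on any Delaunay mesh.

**Theorem 2** *Let $d\ge2$. There are $\delta>0$, depending only on $d$, and partitions $\Pi_n$ computed from the observations alone, such that under Assumptions 1 and 2,*
$$\Pr\big\{L(\Pi_n)\le n^{-4/(d+4)-\delta}\big\}\to1 .$$

**Theorem 3** *There is an absolute constant $d_0$ with the following property. For $d\ge d_0$ and $\varepsilon>0$ there are partitions $\Pi_n$ computed from the observations alone, such that under Assumptions 1 and 2,*
$$\Pr\big\{L(\Pi_n)\le n^{-4/d+\varepsilon}\big\}\to1 .$$

By Theorem 1(iii), the exponent in Theorem 3 is optimal. It is the exponent of linear interpolation from $n$ noiseless values of $f$.

**Remark 1** The last two terms of $L$ exclude degenerate solutions such as the following, for $d\ge2$. Centre a box at each observation near $D$. Make the boxes so thin in the last $d-1$ coordinates that they lie in disjoint tubes, each holding one observation, and so long that each height equals $f$ at the centre. Fill the remaining space with long boxes whose centres are far from $D$. On $D$, the Delaunay polygon then interpolates $f$ at the observations, although the histogram is useless.

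**Remark 2** The proof gives a very small $\delta$ and a very large $d_0$, and the polygon is not claimed to improve on the pilot estimate used to build it. We do not determine the best exponent for $L$ when $2\le d<d_0$, nor whether Theorem 2 holds with boxes as cells.

## 3 Applications

### 3.1 A hidden Markov mixture of normal laws

Carbon and Duchesne (2024, Section 3.1) simulate four well-separated bivariate normal laws selected by an irreducible aperiodic Markov chain. This model satisfies Assumptions 1–3 with $N=1$ and $D=[-3,3]^2$. By Theorem 1, its LBFP cannot beat the order $n^{-2/3}$, even if every grid line is placed with knowledge of both the sample and the density. By Theorem 2, convex cells chosen from the sample alone give $n^{-2/3-\delta}$.

### 3.2 Fair division of a cube

The geometric content of the proof can be stated without reference to estimation.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge2$ and $\varepsilon>0$, and take $n$ independent uniform points in $[0,1]^d$, where $n$ is a power of two. With probability tending to one, the cube can be divided into $n$ convex cells of volume $1/n$, each containing exactly one point, whose mean diameter is at most $n^{-\min(c_0,1/d)+\varepsilon}$.*

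A set of volume $1/n$ has diameter at least $cn^{-1/d}$, so the exponent is optimal for $d\ge1/c_0$.

## 4 Preliminary lemmas

Let $D'$ be a closed cube containing $D$ in its interior and contained in the neighbourhood of Assumption 2. Under Assumption 3, let $Q\subset D$ be a closed cube on which the Hessian of $f$ is definite. The first two lemmas are deterministic.

**Lemma 1** *Under Assumptions 2 and 3, every element $T$ satisfies*
$$\int_{T\cap Q}(\hat f-f)^2\ge c\,|T\cap Q|\operatorname{diam}(T\cap Q)^4. \tag{1}$$
*If $T\subset Q$ and $z_P$ is a vertex of $T$, then*
$$\int_T(\hat f-f)^2\ge c\,|T|\,\{h_P-f(z_P)\}^2. \tag{2}$$

**Proof** On a segment of length $l$ in $Q$, the squared $L^2$ distance from $f$ to the affine functions is at least $cl^5$. If $T$ is a box, integrate this bound over the segments parallel to the longest side of $T\cap Q$. If $T$ is a simplex, let $[x,y]$ be a diameter of $G=T\cap Q$. Every point of $(G+x)/2$ lies on a chord of $G$ parallel to $[x,y]$ and at least half as long. Such chords fill a volume of at least $2^{-d}|G|$, which proves (1).

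Let $If$ interpolate the true values of $f$ at the vertices of $T$. Then $|If-f|\le C\operatorname{diam}(T)^2$ on $T$. Equivalence of norms on a reference element gives $|T|\{h_P-f(z_P)\}^2\le C\int_T(\hat f-If)^2$. Together with (1), this proves (2). □

**Lemma 2** *Suppose that Assumption 2 holds, and that the cells lie in $D'$, have diameter at most $b$ and cover the $5b$-neighbourhood of $D$. Take a Delaunay mesh. For $x\in D$, let $R(x)$ be the circumradius of the element containing $x$. Let $R^*(x)$ be the maximum of $R(x)$ and the diameters of the cells whose centres are vertices of this element. Then $R^*\le2b$,*
$$|\hat f(x)-f(x)|\le\max_P|h_P-f_P|+CR^*(x)^2, \tag{3}$$
*and, for $0<r\le t$,*
$$|\{R^*>t\}|\le C\sum_{\operatorname{diam}P\ge r/2}|P|+Cr^d\,\#\{P:\operatorname{diam}P>t\}. \tag{4}$$

**Proof** Every covered point is within $b$ of a centre. Hence no ball of radius $2b$ that meets $D$ is free of centres. It follows that the hull of the centres contains $D$ and that $R\le2b$. The interpolation weights are nonnegative and reproduce affine functions, and $|f_P-f(z_P)|\le C\operatorname{diam}(P)^2$. This gives (3).

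If a ball of radius $R>r$ is free of centres, the concentric ball of radius $R/2$ is covered by cells of diameter at least $r/2$. Vitali's covering lemma therefore bounds $|\{R>r\}|$ by the first term of (4). If $R(x)\le r$ and $R^*(x)>t$, then $x$ is within $2r$ of the centre of a cell of diameter greater than $t$. This gives the second term. □

In the rest of this section we condition on $\{Y_{\mathbf i}\}$ and take $d\ge2$. We use only that the observations are independent, with densities $f_1,\dots,f_n$ uniformly bounded on $D'$. Put

$$\bar f=\frac1n\sum_if_i,\qquad \Lambda(A)=n\int_A\bar f .$$

Call a convex subset of $D'$ *flat* if $0<\sup f_i\le2\inf f_i$ on it for every $i$.

Fix $\varepsilon>0$ and let $k=\lfloor\varepsilon\log_2n\rfloor$. For Lemmas 3–6, fix a nonrandom flat convex body $P$ and a number $M$ such that

$$2^{3k}\le M\le n,\qquad M/2\le\Lambda(P)\le2M .$$

Fix also orthonormal vectors $e_1,e_2$, and write $\xi_i=e_i\cdot x$. Let $\omega(A)$ be the width of $A$ in the direction $e_1$. All statements are for large $n$.

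A *tree* is a family of convex sets $P_w$ indexed by the binary words $w$ of length $|w|\le k$, called nodes. Its root is $P_\emptyset=P$. The sets $P_{w0}$ and $P_{w1}$ are obtained by cutting $P_w$ along a line of the $(\xi_1,\xi_2)$-plane. The set $P_{w0}$ lies on the side of smaller $\xi_2$, and the order is arbitrary if $\xi_1$ is constant on the line.

Let $\Delta=2^{-k}\sqrt M$. A tree is *even* if the first condition below holds for all $w$, and *balanced* if both do:

$$|\Lambda(P_w)-2^{-|w|}\Lambda(P)|\le\Delta,\qquad|\nu(P_w)-2^{-|w|}M|\le\Delta .$$

The family of even trees is nonrandom. In an even tree, $\Lambda(P_w)$ is within a factor 3 of $2^{-|w|}M$.

In Lemmas 3–5, $C$ denotes an absolute constant. In particular, it does not depend on $d$.

**Lemma 3** *Let $\mathcal T$ be a set of nodes of length less than $k$ that contains the ancestors of its members. Suppose that $0<\tau\le2^{-|w|}M$ for all $w\in\mathcal T$. The even trees can be divided into at most*
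$$\prod_{w\in\mathcal T}\big(C2^{-|w|}M/\tau\big)^3$$
*classes with the following property. Each class has an exceptional set $U$, with $\Lambda(U)\le\tau\,\#\mathcal T$, such that every point of $P\setminus U$ follows the same path through the cuts of $\mathcal T$ in all trees of the class.*

**Proof** We encode the cuts from the root downwards. Suppose that the code so far determines a convex set $P'_w\subset P_w$, starting from $P'_\emptyset=P$. If $P'_w$ is a null set, put it in $U$.

Otherwise, map $(\xi_1,\xi_2)$ affinely to a vector $V$ with mean zero and identity covariance under the uniform law on $P'_w$. For a unit vector $u$, the variable $u\cdot V$ is log-concave with variance one. Its density is therefore at most one (Lovász and Vempala 2007, Lemma 5.5).

Let $\gamma=\tau/(36\cdot2^{-|w|}M)$, and write the cut as $u\cdot V=a$. On the set $\{\|V\|\le\gamma^{-1/2}\}$ we may assume that $|a|\le2\gamma^{-1/2}$. Round $u$ to $u'$ with precision $\gamma^{3/2}$, and $a$ to $a'$ with precision $\gamma$. There are at most $C\gamma^{-3}$ outcomes.

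Put in $U$ the part of $P'_w$ on which $\|V\|>\gamma^{-1/2}$ or $|u'\cdot V-a'|\le2\gamma$. Its uniform probability is at most $6\gamma$, so by flatness its $\Lambda$-mass is at most $\tau$. The two remaining parts are convex, are determined by the code, and lie in $P_{w0}$ and $P_{w1}$ respectively. Continue with these parts. □

Let $\rho_w$ be the density of $\xi_1$ under the restriction of $\Lambda$ to $P_w$, and define

$$\psi_w=2^{-|w|/2}\int\sqrt{\rho_w(t)}\,dt .$$

Since $\rho_{w0}+\rho_{w1}=\rho_w$,

$$\psi_{w0}+\psi_{w1}\le\psi_w,\qquad\max(\psi_{w0},\psi_{w1})\le2^{-1/2}\psi_w. \tag{5}$$

Let $K=2^{k_0}$ and $\theta\in(0,1/2)$ be constants, to be chosen in Lemma 5. For a node $v$ with $|v|\le k-k_0$, let $\mathcal D(v)$ be the set of its $K$ descendants $k_0$ levels below. Call $v$ *idle* if

$$\sum_{u\in\mathcal D(v)}\psi_u\ge(1-\theta^2)\psi_v .$$

The next lemma says that the cell of an idle node almost determines its subdivision.

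**Lemma 4** *If $v$ is idle in two even trees $(P_w)$ and $(P'_w)$, then*
$$\sum_{u\in\mathcal D(v)}\Lambda(P_u\triangle P'_u)\le CK\big\{\theta\,2^{-|v|}M+\Lambda(P_v\triangle P'_v)\big\}.$$

**Proof** By Brunn's theorem and flatness, $\rho_v$ lies between a log-concave function and twice that function. Hence $\sqrt{\rho_v(t_0)\rho_v(t)}\le2\rho_v((t_0+t)/2)$, and so

$$\|\rho_v\|_\infty^{1/2}\int\sqrt{\rho_v}\le4\Lambda(P_v).$$

Put $q_u=\rho_u/\rho_v$ and $e=\sum_u|q_u-1/K|$. The Hellinger bound for total variation gives $e^2\le8(1-\sum_u\sqrt{q_u/K})$. As $v$ is idle, $\int\sqrt{\rho_v}\,e^2\le8\theta^2\int\sqrt{\rho_v}$. Therefore $\int\rho_ve^2\le32\theta^2\Lambda(P_v)$, and

$$\int\rho_v\,e\le6\theta\Lambda(P_v). \tag{6}$$

Let $B_i$ be the union of the first $i$ sets $P_u$ in lexicographic order, and use primes for the second tree. On the fibre $\{\xi_1=t\}$, the set $B_i$ is, up to a null set, the part of $P_v$ where $\xi_2$ is below a threshold. Writing $\Lambda_t$ for the measure induced on the fibre, we obtain

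$$\begin{aligned}\Lambda_t(B_i\triangle B'_i)&\le|\Lambda_t(B_i)-\Lambda_t(B'_i)|+2\Lambda_t(P_v\triangle P'_v)\\&\le\rho_v(t)e(t)+\rho'_v(t)e'(t)+3\Lambda_t(P_v\triangle P'_v).\end{aligned}$$

Integrate in $t$ and use (6). The lemma follows because each $P_u$ has the form $B_i\setminus B_{i-1}$. □

For a set $S$ of nodes of length $j$, let $\mathcal A(S)$ be the set of their strict ancestors, and put

$$\Gamma(S)=\sum_{w\in\mathcal A(S)}(j-|w|).$$

This quantity measures the freedom available in choosing the cells of $S$. In a balanced tree, each idle node imposes $K$ constraints on the sample and adds almost no freedom. Idle nodes must therefore be sparse.

**Lemma 5** *There are absolute constants $K$ and $\theta$ for which the following holds with probability at least $1-\exp(-\log^3n)$. In every balanced tree, every set $S$ of idle nodes of equal length satisfies*
$$\#S\le\Gamma(S)/140+\log^3n. \tag{7}$$

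**Proof** Write each $f_i$ as the sum of $(\inf_Pf_i)\mathbf 1_P$ and a nonnegative remainder. Call an observation *free* if it is drawn from the first component. The expected number of free observations is at least $M/4$. The event $\mathcal E$ that there are at least $M/8$ of them fails with probability at most $e^{-M/32}$.

Fix a set $S$ of $s\ge\log^3n$ nodes of length $j\le k-k_0$, with $\Gamma(S)\le140s$. Put $\mu=2^{-j}M$, so that $\mu\ge2^{2k}$. Let $\mathcal F$ be the nonrandom family of even trees in which all nodes of $S$ are idle. Let $u$ range over the $Ks$ nodes of $\bigcup_{v\in S}\mathcal D(v)$. Attach to each tree the vector

$$Z=\big((\nu-\Lambda)(P_u)\big)_u,$$

and define the distance between two trees as $(\mu s)^{-1}\sum_u\Lambda(P_u\triangle P'_u)$. We bound the probability that $\mathcal F$ contains a balanced tree. Constants $C_K$ depend only on $K$.

*Step 1: covering.* Apply Lemma 3 to $\mathcal A(S)$ with $\tau=\theta\mu$, and then apply Lemma 4. This divides $\mathcal F$ into at most $\theta^{-C_1s}$ classes of diameter at most $C_K\theta$. The constant $C_1$ is absolute and does not depend on $K$. Call these the classes of order 0.

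For $l\ge1$ put $\theta_l=2^{-l}\theta$. Apply Lemma 3 to the strict ancestors of the nodes $u$, with $\tau=\theta_l\mu/K$. This divides $\mathcal F$ into at most $\theta_l^{-C_Ks}$ classes of order $l$. Each has $\Lambda(U)\le C_K\theta_l\mu s$, and hence diameter at most $C_K\theta_l$. Stop at the first order $l_1$ with $\theta_{l_1}\le\theta/\sqrt\mu$. Choose a representative in every class.

*Step 2: chaining.* The representatives of orders $l-1$ and $l$ of any tree are within $C_K\theta_l$ of each other. For such a pair and fixed signs, $\sum_u\pm(Z_u-Z'_u)$ is a sum of independent centred variables bounded by 4, with total variance at most $C_K\theta_l\mu s$. There are at most $\theta_l^{-C_Ks}$ choices of the pair and the signs. Since $\theta_l\mu\ge\log(1/\theta_l)$, Bernstein's inequality shows that all these pairs satisfy

$$\|Z-Z'\|_1\le C_Ks\sqrt{\mu\,\theta_l\log(1/\theta_l)},$$

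except with probability $\theta_l^s$.

In the same way, except with probability $\theta^s$, all exceptional sets of order $l_1$ satisfy $(\nu+\Lambda)(U)\le C_K\theta s\sqrt\mu$. The vectors of a tree and of its representative of order $l_1$ differ in $\ell^1$ by at most $2(\nu+\Lambda)(U)$.

Sum these bounds over $l$. Except with probability $2\theta^s$, the vector of every tree in $\mathcal F$ is within $C_Ks\sqrt{\mu\theta\log(1/\theta)}$ of the vector of its representative of order 0.

In a balanced tree, each coordinate of $Z$ is within $2\Delta=o(\sqrt\mu)$ of the nonrandom number $2^{-j-k_0}(M-\Lambda(P))$. If $\theta$ is small enough in terms of $K$, the vector of its representative of order 0 thus lies in a fixed $\ell^1$ ball of radius $\theta^{1/3}s\sqrt\mu$.

*Step 3: small balls.* Fix a representative. Condition on which observations are free and on the values of the others, and suppose that $\mathcal E$ holds. The free observations are independent and uniform on $P$.

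Their counts in the sets $P_u$ and in the rest of $P$ are distributed as independent Poisson variables conditioned on their sum. The conditioning event has probability at least $1/(3\sqrt n)$. The Poisson means for the sets $P_u$ are at least $\mu/(CK)$. Each value of the vector $(\nu(P_u))_u$ therefore has probability at most $3\sqrt n\,(CK/\mu)^{Ks/2}$.

An $\ell^1$ ball of radius $\theta^{1/3}s\sqrt\mu$ in $\mathbb R^{Ks}$ contains at most $(C\theta^{1/3}\sqrt\mu/K)^{Ks}$ integer points. Hence

$$\Pr\{\mathcal E,\ \mathcal F\text{ contains a balanced tree}\}\le2\theta^s+3\sqrt n\,\theta^{-C_1s}(C\theta^{1/3})^{Ks}.$$

Choose $K\ge6(C_1+1)$ and then $\theta$ small. The right side is at most $5\sqrt n\,\theta^s$.

*Step 4: summation.* The set $S\cup\mathcal A(S)$ is a rooted binary tree with at most $141s$ nodes. For given $j$ and $s$, there are thus at most $e^{Cs}$ choices of $S$. Decrease $\theta$ so that $e^C\theta\le e^{-2}$. Summing over $j$ and over $s\ge\log^3n$, and adding $e^{-M/32}$, completes the proof. □

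From now on, constants may again depend on $d$ and $\varepsilon$.

**Lemma 6** *There is an absolute constant $c_0\in(0,1/4]$ such that, on the event of Lemma 5, every balanced tree satisfies*
$$2^{-k}\sum_{|w|=k}\omega(P_w)^{1/2}\le C(\log n)^3\,2^{-c_0k}\,\omega(P)^{1/2}. \tag{8}$$

**Proof** Let $\Psi_j=\sum_{|v|=j}\psi_v$, and let $I_j$ be the same sum over the idle nodes. Apply (7) to the idle nodes with $\psi_v>t$, and integrate over $t>0$. By (5),

$$I_j\le\frac1{140}\sum_{l=1}^jl\,2^{-l/2}\Psi_{j-l}+(\log n)^3\,2^{-j/2}\Psi_0 .$$

The definition of an idle node gives

$$\Psi_{j+k_0}\le(1-\theta^2)\Psi_j+\theta^2I_j .$$

Choose $c_0\le1/4$ with $2^{-c_0k_0}\ge1-\theta^2/2$, and put $G=4(\log n)^3\Psi_0$. We claim that $\Psi_j\le G2^{-c_0j}$ for all $j\le k$. For $j<k_0$ this follows from (5). Suppose that it holds up to $j$. Since $\sum_ll2^{-l/4}<35$, we get $I_j\le G2^{-c_0j}/2$, and the claim follows for $j+k_0$.

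By comparison with a cone, the sections of a convex body $A$ orthogonal to $e_1$ satisfy

$$\operatorname{vol}_{d-1}(A\cap\{\xi_1=t\})\le d|A|/\omega(A). \tag{9}$$

Together with flatness and the Cauchy–Schwarz inequality, this gives

$$\{\Lambda(P_w)\omega(P_w)/(2d)\}^{1/2}\le\int\sqrt{\rho_w}\le\{\Lambda(P_w)\omega(P_w)\}^{1/2}.$$

The claim for $j=k$ is therefore (8). □

We now apply Lemma 6 repeatedly, in planes chosen from the data.

**Lemma 7** *With probability tending to one, the following holds for all $B$ and $q$ such that*

- *$B\subset D'$ is a flat box, with longest side $b$;*
- *$M_0=\nu(B)\ge2^{3k}$ is a power of two, and $2/3\le\Lambda(B)/M_0\le3/2$;*
- *$q$ is a measurable function with $|q/\bar f-1|\le n^{-2\varepsilon}M_0^{-1/2}$ on $B$.*

*Let $J$ be the first multiple of $k$ with $2^{-J}M_0<2^{3k}$. From $B$, $q$ and the observations one can construct nested divisions $\Pi^j$ of $B$ into $2^j$ convex cells, for $j=0,k,\dots,J$. Every $P\in\Pi^j$ satisfies*
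$$\nu(P)=2^{-j}M_0,\qquad\int_Pq=2^{-j}\int_Bq, \tag{10}$$
*and, for $1\le p\le d$,*
$$2^{-j}\sum_{P\in\Pi^j}\operatorname{diam}(P)^p\le n^{(d+2)\varepsilon}\,b^p\,2^{-j\min(c_0,\,p/d)}. \tag{11}$$

**Proof** *Step 1: construction.* Fix an $n^{-3}$-net of orthonormal frames that has polynomial size and contains the standard frame. Almost surely, the observations have distinct projections on each plane spanned by two vectors of such a frame.

Each cell of $\Pi^j$ will carry an enclosing rotated box, whose frame is in the net and whose sides are $a_1\ge\dots\ge a_d$. For $B$, take a cube of side $b$.

Given a cell $P$, let $e_1,e_2$ be the directions of the sides $a_1,a_2$, and project on their plane. By the ham sandwich theorem (Stone and Tukey 1942), some line leaves at most half of the $q$-mass and at most half of the observations of $P$ on each open side. Split this line into two half-lines and give one to each side, so that the two counts are equal. Both parts are convex. Doing this for $k$ levels produces $2^k$ cells $P_w$ that satisfy (10).

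The projections $G_w$ of these cells are disjoint convex subsets of an $a_1\times a_2$ rectangle. Enclose $G_w$ in the smallest rectangle aligned with one of its diameters. Its sides $a'\ge a''$ satisfy

$$a'\le\omega(P_w)+a_2,\qquad a'a''\le2\operatorname{area}(G_w),\qquad a''\le2a_2 .$$

Raise both sides to at least $2^{-k}a_2$, and keep the other $d-2$ sides of the old box. Finally, move the frame to the net and double all sides. There are only boundedly many rounds, so all sides lie between $n^{-2}$ and $C$, and the resulting box contains $P_w$.

*Step 2: Lemma 6 applies to every cell.* Up to boundary points, a cell $P$ is an intersection of $O(\log n)$ half-spaces. Round them inwards on $D'$, with precision $n^{-3}$. This gives a flat body $P^\circ\subset P$ from a nonrandom family of size $\exp(O(\log^2n))$.

The set $P\setminus P^\circ$ is covered by $O(\log n)$ slabs of width $O(n^{-3})$, taken from a nonrandom family of polynomial size. With probability tending to one, each slab holds at most $\log n$ of the observations in $D'$. Then

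$$(\nu+\Lambda)(P\setminus P^\circ)\le C\log^2n .$$

By a union bound, we may also assume that (8) holds for all flat bodies of the family, all planes from the net and all admissible integers $M$.

Take $M=\nu(P)$. The assumption on $q$ gives

$$|\Lambda(P_w)-2^{-|w|}\Lambda(P)|\le Cn^{-2\varepsilon}\sqrt M=o(\Delta).$$

Also $\log^2n=o(\Delta)$. Hence $(P_w\cap P^\circ)$ is a balanced tree with root $P^\circ$. Since $|P_w\cap P^\circ|\ge|P_w|/2$, inequality (9) gives $\omega(P_w)\le2d\,\omega(P_w\cap P^\circ)$. As $\omega(P_w)\le a_1$, it follows from (8) that

$$2^{-k}\sum_{|w|=k}\omega(P_w)^p\le C(\log n)^3\,2^{-c_0k}a_1^p. \tag{12}$$

*Step 3: the other directions.* In one round, $a_2$ is multiplied by at most 4, and the new $a_d$ is at least $\min(a_d,2^{-k}a_2)$. Therefore $a_2\le C2^ka_d$ throughout.

The mean area of the enlarged rectangles is at most $C2^{-k}a_1a_2$. So the mean of $a_1\cdots a_d$ over $\Pi^j$ is at most $Cb^d2^{-j}$. Since $a_2^d\le C2^{kd}a_1\cdots a_d$, Jensen's inequality shows that the mean of $a_2^p$ is at most $C2^{kp}b^p2^{-jp/d}$.

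Let $u_j$ be the mean of $a_1^p$ over $\Pi^j$. The new $a_1$ is at most $C\{\omega(P_w)+a_2\}$, so (12) yields

$$u_{j+k}\le C(\log n)^3\,2^{-c_0k}u_j+C2^{kp}b^p2^{-jp/d}.$$

Iterating a bounded number of times gives $u_j\le(\log n)^C2^{k(d+1)}b^p2^{-j\min(c_0,p/d)}$. This implies (11). □

## 5 Proofs

Under Assumption 1, the indicators of the events $\{Y_{\mathbf i}=y\}$ have summable covariances. Hence, with probability tending to one,

$$\sup_{D'}|\bar f-f|\le n^{-1/2}\log n. \tag{13}$$

**Proof of Theorem 1** Put $m=n^{1/(d+4)}$.

We first prove (ii) and (iii). Suppose that at most $H\ge1$ centres are marked, and let $l=cH^{-1/d}$. If $c$ is small, the points of $Q$ farther than $l$ from $\partial Q$ and from all marked centres form a set of volume at least $|Q|/2$. An element $T$ that meets this set either has $\operatorname{diam}(T\cap Q)\ge l$, or lies in $Q$ and has only unmarked vertices. We apply (1) in the first case and (2) in the second.

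For (iii), mark the centres of the nonempty cells and take $H=n$. Unmarked vertices have height zero, so $\mathrm{ISE}\ge c\min(l^4,1)$.

For (ii), mark the cells with $\int_Pf>m^{-d}$ and take $H=m^d$. An unmarked cell has $E\nu(P)\le m^4$. Conditioning on $\{Y_{\mathbf i}\}$ shows that $\operatorname{var}\nu(P)\ge E\nu(P)/2$ for large $n$. Minimizing the mean squared error over all constant multiples of $\nu(P)$ then gives, for $z_P\in Q$,

$$E\{h_P-f(z_P)\}^2\ge\frac{f(z_P)^2}{1+2E\nu(P)}\ge cm^{-4}.$$

Since $l^4\ge cm^{-4}$ as well, (ii) follows.

For (i), condition on $\{Y_{\mathbf i}\}$ and assume (13). Suppose that some product grid has $\mathrm{ISE}\le2\eta m^{-4}$. Let $Q'$ be the cube concentric with $Q$ and of half its side. For large $n$, every element that meets $Q'$ lies in $Q$. Otherwise (1), applied to a whole slab of elements, would give $\mathrm{ISE}\ge c$.

Each cell $P$ that meets $Q'$ has one of its $2^d$ orthants about $z_P$ inside such an element. By Lemma 1 and (13),

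$$\sum_{P\cap Q'\ne\emptyset}|P|\Big[\Big\{h_P-\frac{\Lambda(P)}{n|P|}\Big\}^2+\operatorname{diam}(P)^4\Big]\le C\eta m^{-4}.$$

These cells, and their bin widths $w$ along any one axis, therefore satisfy

$$\sum_P|\nu(P)-\Lambda(P)|\le C\eta^{1/2}m^{d+2},\qquad\sum w^5\le C\eta m^{-4}. \tag{14}$$

Tile $Q'$ by nonrandom equal cubes with side of order $1/m$, and put $\zeta=\eta^{1/10}$. A bin of width $w>\zeta/m$ contains at most $C\zeta^{-5}(mw)^5$ of the hyperplanes of this tiling. By (14), such bins contain at most a fraction $C\eta^{1/2}$ of the hyperplanes. Move every hyperplane down to the nearest grid edge. The tiles become disjoint unions of cells.

Call a tile $A$ *quiet* if its faces can be moved by at most $\zeta/m$ to give a box $A'$ with $|\nu(A')-\Lambda(A')|\le\zeta^{1/4}m^2$. By (14), at least half of the tiles are quiet when $\eta$ is small.

On the other hand, $\nu(A)$ has variance of order $m^4$, and all the sets $A\triangle A'$ lie in a shell of $\Lambda$-mass at most $C\zeta m^4$. Symmetrization and the entropy bound for Vapnik–Chervonenkis classes (van der Vaart and Wellner 1996, Section 2.14) give

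$$E\sup_{A'}|(\nu-\Lambda)(A')-(\nu-\Lambda)(A)|\le C\zeta^{1/2}m^2 .$$

By Markov's inequality and the Berry–Esseen theorem, each tile is quiet with probability at most $C\zeta^{1/4}+o(1)$. The probability that at least half are quiet is at most twice this bound. Letting $\eta\downarrow0$ proves (i). □

**Construction for Theorems 2 and 3** Let $q$ be a kernel estimator with bandwidth $n^{-1/(d+6)}$. Take a compactly supported Lipschitz kernel whose moments of orders one and two vanish. Condition on $\{Y_{\mathbf i}\}$ and assume (13). Taylor's formula and Bernstein's inequality on a fine net show that, with probability tending to one,

$$\sup_{D'}|q-\bar f|\le n^{-3/(d+6)}\log n,\qquad|\nu(A)-\Lambda(A)|\le C\big\{\sqrt{\Lambda(A)\log n}+\log n\big\} \tag{15}$$

for all boxes $A\subset D'$. We work on this event and on that of Lemma 7. If the construction below cannot be carried out, use any fixed grid.

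Choose $0<\lambda<6/(d+6)$ and a small $\varepsilon>0$. Let $M_0$ be the power of two in $[n^\lambda,2n^\lambda)$, and put $b=(M_0/n)^{1/d}$. Cover the $(1/\log n)$-neighbourhood of $D$ by columns parallel to the last axis, whose bases are cubes of side $b$. Cut each column into consecutive blocks of exactly $M_0$ observations, until the neighbourhood is covered.

By (15), every block $B$ has sides of order $b$, is flat, and satisfies $\Lambda(B)/M_0=1+O(\sqrt{\log n/M_0})$. For small $\varepsilon$, Lemma 7 applies to all the blocks. From now on, $\Pi^j$ denotes the union of their divisions at depth $j$.

By (10), a cell $P\subset B$ at any depth has height

$$h_P=\frac{M_0}{n\int_Bq}\cdot\frac1{|P|}\int_Pq .$$

Hence, by (13) and (15),

$$(h_P-f_P)^2\le Cn^{-\lambda}\log n. \tag{16}$$

The cells of $\Pi^j$ have volume of order $2^{-j}b^d$. Thus (11) gives, for $1\le p\le d$,

$$\sum_{P\in\Pi^j}|P|\operatorname{diam}(P)^p\le Cn^{(d+2)\varepsilon}b^p\,2^{-j\min(c_0,\,p/d)}. \tag{17}$$

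At the final depth, $2^{-J}\le n^{3\varepsilon}/M_0$.

**Proof of Theorem 2** Put

$$\kappa=\min(c_0,1/d),\quad\alpha=\frac{\kappa}{d+4},\quad\beta=\frac{\kappa\alpha}3,\quad\delta=\frac\beta6,\quad\lambda=\frac4{d+4}+2\delta .$$

Then $\lambda<6/(d+6)$ and $\kappa\lambda>4\alpha$. Let $j$ be the largest multiple of $k$ with $2^j\le n^\alpha$. For small $\varepsilon$ we have $j<J$, and (17) with $p=1$ gives

$$\sum_{P\in\Pi^j}|P|\operatorname{diam}P\le bn^{-2\beta},\qquad\sum_{P\in\Pi^J}|P|\operatorname{diam}P\le bn^{-3\alpha}.$$

Let $t=bn^{-\beta}$ and $r=bn^{-\alpha}$. Form $\Pi_n$ by keeping the cells of $\Pi^j$ with diameter greater than $t$, and replacing the others by their descendants in $\Pi^J$.

The kept cells are the only cells of $\Pi_n$ with diameter greater than $t$. Their total volume is at most $n^{-\beta}$, and their number is at most $Cb^{-d}n^\alpha$. By (4),

$$|\{R^*>t\}|\le C\big(n^{-\beta}+n^{-2\alpha}+n^{-(d-1)\alpha}\big)\le Cn^{-\beta}.$$

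All diameters, and $R^*$, are at most $Cb$. So both $\int_D(R^*)^4$ and $\sum_P|P|\operatorname{diam}(P)^4$ are at most $Cb^4n^{-\beta}$. Finally, $b^4\le Cn^{-4/(d+4)+4\delta}$, and (3) and (16) give

$$L(\Pi_n)\le Cn^{-\lambda}\log n+Cb^4n^{-\beta}\le Cn^{-4/(d+4)-2\delta}\log n .\qquad\square$$

**Proof of Theorem 3** Choose $d_0>12$ such that $c_0^2d_0/(1+c_0)>4$. For $d\ge d_0$, take $\lambda=4/d$, which is less than $6/(d+6)$. Let $\Pi_n=\Pi^J$ and $p=c_0d$. Then

$$p>\frac{p^2}{p+d}>4 .$$

Below, the constants in the exponents $O(\varepsilon)$ depend only on $d$. By (17),

$$\sum_{P\in\Pi_n}|P|\operatorname{diam}(P)^p\le t_0^p,\qquad\text{where } t_0=n^{-1/d+O(\varepsilon)}.$$

In particular, $\sum_P|P|\operatorname{diam}(P)^4\le Ct_0^4$.

Every cell has volume at least $1/n$, so at most $n(t_0/t)^p$ cells have diameter greater than $t$. For $t\ge t_0$, apply (4) with $r=t_0(t/t_0)^{p/(p+d)}$. This gives

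$$|\{R^*>t\}|\le C(t_0/r)^p+Cnr^d(t_0/t)^p\le n^{O(\varepsilon)}(t_0/t)^{p^2/(p+d)}.$$

Hence $\int_D(R^*)^4\le n^{O(\varepsilon)}t_0^4$. By (3) and (16), $L(\Pi_n)\le n^{-4/d+O(\varepsilon)}$. As $\varepsilon$ can be taken arbitrarily small, the theorem follows. □

**Proof of Theorem 4** Apply Lemma 7 with $B=D'=[0,1]^d$, $q=1$, $M_0=n$ and $p=1$. The cells of $\Pi^J$ have mean diameter at most $n^{-\min(c_0,1/d)+(d+5)\varepsilon}$. Continue to halve volumes and counts by ham sandwich cuts until each cell holds one point. This does not increase the mean diameter, and $\varepsilon$ is arbitrary. □
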